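# A minimax limit on efficient estimation in logistic regression with discrete covariates missing at random separately

Claude

*Autonomous unpublished manuscript*

## Abstract

We study logistic regression with two blocks of discrete covariates that are missing at random separately or simultaneously. Weighting and hot-deck estimators can have a variance far above the semiparametric efficiency bound, and we ask how much of this gap any estimator can close. Suppose that the covariates and coefficients are bounded, the design is nondegenerate, and the fully observed variables form boundedly many strata, none of them rare. Let each block take at most $m$ values, let a record be complete with probability of order $\varepsilon$, and let $\lambda=n\varepsilon/m\to\infty$. For two scalar covariates and $m\ge C\log\lambda$, we prove that the minimax ratio of squared error to the efficiency bound, at a fixed confidence level, is of exact order
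$$1+\frac{1}{\varepsilon\log^2\lambda}.$$
Staying within a constant factor of the bound therefore takes a sample size exponential in $\varepsilon^{-1/2}$. The lower bound holds even when the data are missing completely at random with known probabilities. In contrast, a polynomial sample size suffices for uniform efficiency when at most one of the blocks is ever missing alone.

## 1 Introduction

Records with missing covariates are common in regression studies, and imputation aims to recover the information they contain. The task is hardest when the missingness is nonmonotone, so that some records show only one block of covariates and others show only the second.

Lee et al. (2023) proposed two hot-deck multiple imputation estimators, MI1 and MI2, for logistic regression in this setting. Tran et al. (2023) studied their large-sample behavior and compared them with semiparametric inverse probability weighting (SIPW). The usual measure of the remaining room for improvement is the efficiency bound of Robins et al. (1994). For a fixed discrete distribution, maximum likelihood attains this bound as $n\to\infty$; see Ibrahim (1990) for its computation.

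Several authors have constructed efficient or nearly efficient estimators from partially observed data. Bickel et al. (1991) treated a bivariate distribution with known margins, and Liu et al. (2024) gave finite-sample bounds for raking. Berrett (2024) attained the bound for linear functionals under general missingness patterns, assuming smoothness and comparable sample sizes. Xu et al. (2025) gave a closed-form approximation to the efficient estimating function.

Lower bounds are also available. Risebrow and Berrett (2026) proved minimax bounds for linear regression with blockwise missing covariates. Ray Choudhury et al. (2026) did so for logistic regression, using pairs of logistic models that agree when few covariates are observed. Our example also matches margins. Ritov and Bickel (1990), Robins and Ritov (1997), and Zeng et al. (2024) showed that information bounds can be unattainable when the nuisance parameter has infinite or very high dimension.

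To our knowledge, the sample size at which the bound becomes attainable in the model of Tran et al. (2023) has not been determined. We find it up to a constant in the exponent. The obstruction appears with only $O(\log n)$ values per covariate. We construct distributions on which no estimator improves on the asymptotic variance of MI1 by more than a constant factor, although the bound promises a factor of order $1/(\varepsilon\log^2n)$. We then give an estimator showing that this example is the worst possible, up to constants.

Section 2 describes the model and the estimators. Section 3 states the results, and Section 4 constructs the example. Section 5 concludes. Proofs are in the Appendix.

## 2 Model and Methods

### 2.1 Logistic regression with two incomplete blocks

Let $Y$ be binary, let $X_1$ and $X_2$ be discrete covariate blocks, and put $X=(X_1,X_2)$. The discrete vector $V=(Z,W)$ of further covariates and surrogates is always observed. With $\mathcal X=(1,X_1^T,X_2^T,Z^T)^T\in\mathbb R^d$ and $H(u)=(1+e^{-u})^{-1}$, the model is
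$$P(Y=1\mid X,V)=H(\beta^T\mathcal X).$$
The law of $(X,V)$ is unrestricted.

The indicators $\delta_1,\dots,\delta_4$ mark the four patterns: nothing missing, only $X_1$ missing, only $X_2$ missing, and both missing. We assume
$$P(\delta_j=1\mid Y,X,V)=\pi_j(Y,V),$$
and observe $n$ independent records.

Write $S=\mathcal X\{Y-H(\beta^T\mathcal X)\}$ and $G=E(SS^T)$. Define
$$P_1f=f,\quad P_2f=E(f\mid Y,X_2,V),\quad P_3f=E(f\mid Y,X_1,V),\quad P_4f=E(f\mid Y,V),$$
and $Qf=E(f\mid X,V)$. The operator $Q$ depends only on $\beta$.

A full-data score $u$ has observed-data score $\sum_j\delta_jP_ju$, which is orthogonal to the scores for $\pi$. The efficient information $\mathcal I$ is therefore given by
$$e^T\mathcal Ie=\min_{b=b(X,V)}\ \sum_{j=1}^4E\big[\pi_j\{P_j(e^TS-b)\}^2\big],\qquad e\in\mathbb R^d.\tag{1}$$
The efficiency bound for $a^T\beta$ is $\sigma_a^2(P)=a^T\mathcal I^{-1}a$. When $X_1$ is scalar, $\sigma_1^2(P)$ denotes the bound for its coefficient $\beta_1$.

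### 2.2 Review of the SIPW and MI estimators

The SIPW estimator solves $\sum_i\delta_{i1}S_i(\beta)/\hat\pi_1(Y_i,V_i)=0$, where $\hat\pi_j(y,v)$ is the frequency of pattern $j$ in stratum $(y,v)$. MI1 fills in a record from complete donors that match all of its observed values. If $\pi_1\ge\varepsilon$, the covariates are bounded and $G$ is nondegenerate, both influence functions are bounded by $C(1+\delta_1/\varepsilon)$. Both asymptotic variances are thus $O(1/\varepsilon)$.

MI2 matches donors on $(Y,V)$ only. We do not use it as a benchmark because it is inconsistent in general, contrary to Theorem 2 of Tran et al. (2023). To see this, take constant $\pi_j>0$, no $V$, and $\beta_1=0<\beta_2$. Let $X_1,X_2$ be binary with a finite odds ratio above one. Their odds ratio is unchanged by conditioning on $Y$, whereas MI2 makes them conditionally independent in patterns 2 and 3. At the true $\beta$, the $X_1$ component of its average score tends to
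$$(\pi_2+\pi_3)E\{E(X_1\mid Y)E(Y-H\mid Y)\}=(\pi_2+\pi_3)E\{\operatorname{Cov}(X_1,H\mid Y)\}>0,$$
where $H=H(\beta^T\mathcal X)$. This is an instance of the familiar distortion of associations by marginal imputation (Chaput et al., 2015).

### 2.3 A one-step estimator with bounded augmentation

Let $g=(g_2,g_3,g_4)$ be $\mathbb R^d$-valued functions, with $g_j$ depending only on the variables seen in pattern $j$. Put
$$\bar g=\sum_{j=2}^4\pi_jg_j,\qquad S^\circ=S-\frac{Q(\pi_1S)}{Q\pi_1},\qquad g_1=S^\circ-\frac{Q\bar g}{Q\pi_1}.$$
Here $S^\circ$ is the conditional score of Breslow and Cain (1988). For all $(\beta,\pi,g)$,
$$Q\Big(\sum_{j=1}^4\pi_jg_j\Big)=0.\tag{2}$$
Hence $\psi=\sum_{j=1}^4\delta_jg_j$ is an unbiased estimating function. Define
$$\Gamma=\sum_{j=1}^4E(\pi_jg_jS^T),\qquad\Omega=\sum_{j=1}^4E(\pi_jg_jg_j^T),\qquad J(g)=\Gamma+\Gamma^T-\Omega.$$
Then $J(g)=EF$, where $F=\sum_{j=1}^4\pi_j(g_jS^T+Sg_j^T-g_jg_j^T)$ can be evaluated on complete records.

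Fix a unit vector $a$. The estimator uses the constants $\varepsilon,m,K$ of Section 3, with $\lambda=n\varepsilon/m$ and $L=\lambda^{1/6}$.

**Step 1. Selection.** On the first $\lceil n/\log\lambda\rceil$ records, compute the SIPW estimator $\tilde\beta$ and the pattern frequencies $\tilde\pi$. Let $\hat J(g)$ be the average of $\delta_1F/\pi_1$ over these records, evaluated at $(\tilde\beta,\tilde\pi,g)$. Choose $\hat g$ to minimize $a^T\hat J(g)^{-1}a$ subject to
$$\|g\|_\infty\le\varepsilon L,\qquad \hat J(g)\succeq\frac{\varepsilon}{2K}I_d.$$
This is a finite convex program. Values of $g$ that do not enter it are set to zero.

**Step 2. Update.** On the remaining records, compute the pattern frequencies $\hat\pi$ and the average $U(\beta,\pi)$ of $\psi$ with $g=\hat g$. Set
$$\hat\beta=\tilde\beta-\{\partial_\beta U(\tilde\beta,\hat\pi)\}^{-1}U(\tilde\beta,\hat\pi).$$
If either step is undefined, set $\hat\beta=0$.

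Step 1 is a form of empirical efficiency maximization (Rubin and van der Laan, 2008), and the sample splitting follows Bickel (1982). What must be determined is how much information survives the bound on $\|g\|_\infty$.

## 3 Minimax and Asymptotic Results

Fix $d$ and $K$. For $0<\varepsilon\le1/2$, let $\mathcal P(\varepsilon,m)$ be the class of distributions in Section 2.1 that satisfy the following conditions.

- **(C1)** Every value of $V$ has probability at least $1/K$, and $\varepsilon\le\pi_1(y,v)\le K\varepsilon$. The other selection probabilities are arbitrary and may vanish.
- **(C2)** $\|\mathcal X\|\le K$, $\|\beta\|\le K$, and $G\succeq I_d/K$.
- **(C3)** Each of $X_1$ and $X_2$ takes at most $m$ values.

Both $\varepsilon$ and $m$ may depend on $n$. The letters $c,C$ denote positive constants depending only on $d$ and $K$. In Theorem 1 and its proof they are absolute.

**Lemma 1.** *Under (C1)–(C3), the following statements hold.*

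*(i) Suppose $\pi_2,\pi_3>0$. If scalar functions $f_j=P_jf_j$, $j=1,2,3$, satisfy $Q(f_1+f_2+f_3)=0$, then for every $e$,*
$$\big[E\{(f_1+f_2+f_3)e^TS\}\big]^2\le e^T\mathcal Ie\,\sum_{j=1}^3E(f_j^2/\pi_j).$$

*(ii) For every integer $k\ge1$, there is a $g$ with $\|g\|_\infty\le C\varepsilon k6^k$, $J(g)\succeq\varepsilon G$, and*
$$J(g)\succeq\tanh^2(2k\operatorname{arsinh}\sqrt\varepsilon)\,\mathcal I.$$

*(iii) If $\pi_2\equiv0$ or $\pi_3\equiv0$, there is a $g$ with $\|g\|_\infty\le C/\varepsilon$ and $J(g)=\mathcal I\succeq\varepsilon G$.*

The lower bound is nonasymptotic and applies to all estimators.

**Theorem 1.** *There are absolute constants $c,C,C_0,K_0$ with the following property. Let $X_1,X_2$ be scalar, let $V$ be absent, and let $K\ge K_0$. Fix constant selection probabilities with $\pi_1=\varepsilon$ and $\rho=\min(\pi_2,\pi_3)>0$. Suppose that $\lambda=n\varepsilon/m\ge C_0$ and $m\ge C_0\log\lambda$. Then there is a finite family $\mathcal P_0\subset\mathcal P(\varepsilon,m)$ with these selection probabilities such that*
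$$\sigma_1^2(P)\le C\min\Big(\frac1\varepsilon,\frac{\log^2\lambda}{\rho}\Big)\quad\text{for every }P\in\mathcal P_0,\tag{3}$$
*while every estimator $\check\beta_1$ satisfies*
$$\max_{P\in\mathcal P_0}P\Big\{n(\check\beta_1-\beta_1)^2\ge\frac c\varepsilon\Big\}\ge\frac13.\tag{4}$$
*All members of $\mathcal P_0$ have the same covariate values, and every pair of values has positive probability.*

**Theorem 2.** *Suppose that $\lambda\to\infty$. Let $\hat\beta$ be the estimator of Section 2.3, let $\Phi$ be the standard normal distribution function, and fix $t>0$.*

*(i) We have*
$$\limsup_{n\to\infty}\sup_{P\in\mathcal P(\varepsilon,m)}P\left\{\sqrt n\,|a^T(\hat\beta-\beta)|>\frac{t\,\sigma_a(P)}{\tanh(\sqrt\varepsilon\log\lambda/7)}\right\}\le2\Phi(-t).$$

*(ii) Suppose that $n\varepsilon^{13}/m\to\infty$, and restrict the supremum to distributions with $\pi_2\equiv0$ or $\pi_3\equiv0$. Then the hyperbolic tangent can be replaced by $1$.*

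To combine the theorems, let $z=\Phi^{-1}(0.975)$. Let $R_n$ be the infimum of all $r$ for which some estimator satisfies
$$\sup_{P\in\mathcal P(\varepsilon,m)}P\{n(\check\beta_1-\beta_1)^2>rz^2\sigma_1^2(P)\}\le0.05.$$
Thus $R_n$ is the factor by which the efficiency bound must be inflated to give a valid 95% error bound.

**Corollary 1.** *Consider two scalar covariates without $V$, with $K\ge K_0$. If $\lambda\to\infty$ and $m\ge C_0\log\lambda$, then*
$$R_n\asymp1+\frac1{\varepsilon\log^2\lambda}.$$
*In particular, $R_n=O(1)$ if and only if $n\ge(m/\varepsilon)\exp(c'/\sqrt\varepsilon)$ for some $c'>0$ and all large $n$. If $\varepsilon\log^2\lambda\to\infty$, then $\limsup R_n\le1$.*

For instance, take $m=\lceil C_0\log n\rceil$ and $\varepsilon=n^{-1/20}$. There are about $n^{19/20}$ complete records and only $O(\log^2n)$ cell probabilities. If just one block can be missing, or the two are always missing together, $\hat\beta$ is uniformly efficient. If each can be missing alone, every estimator loses a factor of order at least $n^{1/20}/\log^2n$ somewhere in the class.

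## 4 Example

We construct two groups of distributions that have different values of $\beta_1$ but the same laws of $(Y,X_1)$ and $(Y,X_2)$. Values of $X_1$ are called rows, and values of $X_2$ are called columns. For now, distinct rows or columns may share a numerical value while remaining distinguishable. The Appendix removes these ties and fills the empty cells.

### 4.1 Construction

Put
$$D=\lfloor\sqrt{m/200}\rfloor,\qquad N=100D^2,\qquad\eta=\frac1{10n\varepsilon}.$$
For an even integer $\ell\ge2$, put
$$\alpha=\ell^{-1/2},\qquad\theta=2^{\ell-1}D\eta,\qquad\zeta=\frac{(2^\ell-1)D\eta}{3\alpha}.$$
Choose the largest even $\ell$ for which $\zeta\le c_1/\sqrt{n\varepsilon}$, where $c_1\le1/100$ is a small absolute constant. Such an $\ell$ exists when $C_0$ is large, because $n\varepsilon/D^2\ge200\lambda$.

Raising $\ell$ by two multiplies $\zeta$ by less than eight. The defining inequality also gives $N\eta4^\ell\le16000c_1^2/\ell\le1$. Since $D^2\ge m/800$, it follows that $4^\ell\le80\lambda$. For large $C_0$ we therefore have
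$$\frac{c_1}{8\sqrt{n\varepsilon}}\le\zeta\le\frac{c_1}{\sqrt{n\varepsilon}},\qquad N\eta4^\ell\le1,\qquad\ell\le\log\lambda,\qquad\theta\le2\alpha\zeta.\tag{5}$$

Take $\beta_0=0$, $\beta_2=1$, and $X_2=\log\omega$, so that the odds of $Y=1$ are $\omega e^{\beta_1X_1}$. The columns are $s_0,s_1,b_0,\dots,b_\ell$, with
$$\omega(s_0)=1,\qquad\omega(s_1)=4,\qquad\omega(b_k)=\begin{cases}2,&k\text{ even},\\3,&k\text{ odd}.\end{cases}$$
A cell of weight $w$ has mass $w$ at $Y=0$ and mass $w\omega e^{\beta_1X_1}$ at $Y=1$. Dividing by the total mass $\Xi$ gives a logistic model.

In group 1, $\beta_1=\log(1+\zeta)$. In group 0, $\beta_1=0$. The weights are as follows.

| Row | $X_1$ | Columns | Weights in group 1 | Added in group 0 |
|---|---|---|---|---|
| $u_1$ | $1$ | $(s_0,b_0)$ | $(1,1+\alpha)$ | $(3+2\alpha)\zeta\,(-1,1)$ |
| $u_2$ | $-1$ | $(s_0,b_0)$ | $(1+\zeta)(1,1)$ | $3\zeta\,(1,-1)$ |
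| $u_3$ | $1$ | $(s_1,b_0)$ | $(1,1)$ | $3\zeta\,(1,-1)$ |
| $u_4$ | $-1$ | $(s_1,b_0)$ | $(1+\zeta)(1,1+\alpha)$ | $(3+\alpha)\zeta\,(-1,1)$ |
| $r_k$, $0\le k<\ell$ | $0$ | $(s_{k\bmod2},b_k,b_{k+1})$ | $4^{-k}(1,1,1)$ | $\theta2^{-k}(1,-2,1)$ |
| $a_j$, $j=0,1$ | $0$ | $s_j$ | $1$ | $0$ |

There are also $N$ *rare rows* with $X_1=0$. Each has a single cell, of weight $\eta$, in column $b_0$ or $b_\ell$. Exactly $N/2$ of them use $b_\ell$ in group 1, and exactly $N/2-D$ do so in group 0. Each group contains one distribution for every such choice.

All weights are positive. Indeed, the changes in $u_1,\dots,u_4$ are at most $5\zeta$, and the relative changes in $r_k$ are at most $\theta2^\ell=D\eta4^\ell/2\le1/200$. Moreover, $33\le\Xi\le C$. There are $N+\ell+6\le m$ rows and $\ell+3\le m$ columns.

### 4.2 Equality of the margins

*Rows.* The additions in every row sum to zero, so the masses at $Y=0$ agree. In both groups, the masses of $u_1,\dots,u_4$ at $Y=1$ are
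$$(3+2\alpha)(1+\zeta),\qquad3,\qquad6(1+\zeta),\qquad6+2\alpha.$$
In row $r_k$, the values of $\omega$ are $(1,2,3)$ or $(4,3,2)$, and both are orthogonal to $(1,-2,1)$. A rare row has the same masses in either position, since $\omega(b_0)=\omega(b_\ell)$.

*Columns.* For $0<k<\ell$, the additions to $b_k$ cancel. The addition $\theta2^{1-\ell}=D\eta$ to $b_\ell$ is cancelled by the loss of $D$ rare rows. On $(s_0,b_0,s_1)$, the rows $r_k$ and the rare rows together add
$$\tfrac23\theta(1-2^{-\ell})(2,-3,1)=\alpha\zeta(2,-3,1),$$
while $u_1,\dots,u_4$ add $-\alpha\zeta(2,-3,1)$. Thus the column weights agree.

In each column of group 1, the total weight with $X_1=-1$ is $1+\zeta$ times the total weight with $X_1=1$. Hence $\sum we^{\beta_1X_1}=\sum w$ in each column, as in group 0. The masses at $Y=1$ therefore agree too.

It follows that $\Xi$ and the law of the incomplete records are the same for all these distributions. The rows $r_k$ halve the required change in mass at each step. After $\ell\le\log\lambda$ steps, a change in $\beta_1$ is absorbed by moving rare rows, most of which never appear in a complete record.

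## 5 Conclusion

When each block can be missing alone, the efficiency bound can greatly overstate how far SIPW and MI1 can be improved. Under the conditions of Corollary 1, the best uniformly attainable efficiency is of order $\min\{1,\varepsilon\log^2(n\varepsilon/m)\}$. Weighting the complete records already guarantees order $\varepsilon$, so the worst-case guarantee can be raised by at most a squared logarithm.

These are worst-case results, and large gains remain possible at particular distributions. We have not optimized the constants or the exponent 13. The limiting value of $R_n$ when $\varepsilon\log^2\lambda$ has a finite positive limit remains open.

## Appendix

### Proof of Lemma 1

**(i)** For every $b(X,V)$,
$$E\{(f_1+f_2+f_3)e^TS\}=\sum_{j=1}^3E\{f_jP_j(e^TS-b)\}.$$
Apply the Cauchy–Schwarz inequality and minimize over $b$.

**(ii)** Let $I_0=E(\pi_1S^\circ S^{\circ T})$. Since $S^\circ-S$ is a function of $(X,V)$ and $QS=0$, we have $I_0\succeq\varepsilon G$.

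Give scalar triples the inner product $\langle g,g'\rangle=\sum_{j=2}^4E(\pi_jg_jg_j')$, identifying triples at distance zero. Define
$$(\Lambda g)_j=P_j(Q\bar g/Q\pi_1),\qquad j=2,3,4.$$
Then $\langle g',\Lambda g\rangle=E(Q\bar g'\,Q\bar g/Q\pi_1)$, and $E(Q\bar g)^2\le\langle g,g\rangle$. Thus $\varepsilon\Lambda$ is self-adjoint with spectrum in $[0,1]$. It is also a contraction in the supremum norm.

Let $y=(P_jS^\circ)_{j=2}^4$. For a vector-valued $g$, write $g_e=e^Tg$ and $y_e=e^Ty$. Using (2) and $Q(\pi_1S^\circ)=0$, we obtain
$$e^T\Gamma e=e^TI_0e+\langle g_e,y_e\rangle,\qquad e^T\Omega e=e^TI_0e+\langle g_e,(1+\Lambda)g_e\rangle.\tag{6}$$

For $g^*=(1+\Lambda)^{-1}y$, we may take $g_j^*=P_jg_1^*$, and $g_1^*-S$ is a function of $(X,V)$. Equation (2) is then the normal equation of (1). Consequently,
$$e^T\mathcal Ie=e^TI_0e+\langle y_e,(1+\Lambda)^{-1}y_e\rangle,\qquad J(g^*)=\mathcal I.\tag{7}$$

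We approximate the inverse by the classical Chebyshev method (Golub and Varga, 1961). With $T_k$ the Chebyshev polynomial, put
$$r(x)=\frac{T_k(1-2x)}{T_k(1+2\varepsilon)},\qquad q(x)=\frac{1-r(x)}{x+\varepsilon},\qquad g=\varepsilon q(\varepsilon\Lambda)y.$$
Since $r(-\varepsilon)=1$, the function $q$ is a polynomial. The absolute coefficients of $T_k(1-2x)$ sum to $T_k(3)\le6^k$, so those of $q$ sum to at most $k6^k$. This gives $\|g\|_\infty\le C\varepsilon k6^k$.

By (6),
$$e^TJ(g)e=e^TI_0e+\big\langle y_e,\{1-r^2(\varepsilon\Lambda)\}(1+\Lambda)^{-1}y_e\big\rangle.$$
On $[0,1]$,
$$1-r^2\ge1-T_k(1+2\varepsilon)^{-2}=\tanh^2(2k\operatorname{arsinh}\sqrt\varepsilon).$$
Comparison with (7) proves (ii).

**(iii)** By symmetry, assume $\pi_3\equiv0$. Take $g^*$ as above, but with $g_3^*=0$. Fix a coordinate, and let $s$ and $u$ be that coordinate of $S$ and $g_1^*$.

Choosing $b=0$ in (1) shows that $E\{\pi_4(P_4u)^2\}\le C$. Every stratum $(y,v)$ has probability at least $c$, so $|\pi_4P_4u|\le C$.

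Let $E'$ denote expectation given $(X_2,V)$. Multiply
$$Q(\pi_1u+\pi_2P_2u+\pi_4P_4u)=0$$
by $s-u$, which is a function of $(X,V)$, and apply $E'$. Since $E'(\pi_2uP_2u)\ge0$, we obtain
$$\varepsilon E'u^2\le C+C(E'u^2)^{1/2}.$$
Hence $E'u^2\le C/\varepsilon^2$. Both outcomes have probability at least $c$ given $(X_2,V)$, so $|P_2u|\le C/\varepsilon$. The same bound holds for $P_4u=P_4P_2u$. ∎

### Proof of Theorem 1

We use the distributions of Section 4. The cells $(a_0,s_0)$, $(a_1,s_1)$ and $(u_1,s_0)$ have probability at least $c$. Their design vectors are $(1,0,0)$, $(1,0,\log4)$ and $(1,1,0)$. Thus (C2) holds with an absolute constant, and (7) gives $\sigma_1^2\le C/\varepsilon$.

**Step 1. The efficiency bound is small.** Fix a distribution in either group. Define $h(s_0)=h(s_1)=0$ and $h(b_k)=2^k$. On the cells of each row, $h$ has the form $A+B\omega$, where $A$ and $B$ depend only on the row:

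- on $u_1,u_2$, it is $\omega-1$;
- on $u_3,u_4$, it is $(4-\omega)/2$;
- on $r_k$, it is $2^k(\omega-1)$ for even $k$ and $2^k(4-\omega)$ for odd $k$;
- on a row with one cell, we take $A=h$ and $B=0$.

Set $f_1=0$ and
$$f_2=(1-Y)h,\qquad f_3=-(1-Y)A-YBe^{-\beta_1X_1}.$$
Then $f_2+f_3=B\{(1-Y)\omega-Ye^{-\beta_1X_1}\}$. This is a logistic residual of the form used by Tan (2019), and $Q(f_2+f_3)=0$. By (5),
$$\sum_jE(f_j^2/\pi_j)\le\frac C\rho\Big(1+\sum_{k<\ell}4^k4^{-k}+N\eta4^\ell\Big)\le\frac{C\ell}\rho.$$

Furthermore,
$$\gamma=E\{(f_2+f_3)S\}=-\Xi^{-1}\sum_{\text{cells}}Bw\omega\,\mathcal X.$$
Its norm is at most $C(1+\sum_k2^k4^{-k})\le C$. Only $u_1,\dots,u_4$ contribute to its $X_1$ coordinate. That coordinate equals $-\alpha(3+\zeta)/\Xi$ in group 1 and $-\alpha(3+2\zeta)/\Xi$ in group 0.

Two further choices are $f_1=f_2=0$ and $f_3=(Y-H)1\{\text{row}=a_j\}$, for $j=0,1$. These are admissible because $H$ is constant on each such row. They have $E(f_3^2/\pi_3)\le C/\rho$. The vectors $\gamma^{(j)}=E(f_3S)$ are multiples of $(1,0,0)^T$ and $(1,0,\log4)^T$, with multipliers between $c$ and $C$.

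The vectors $\gamma,\gamma^{(0)},\gamma^{(1)}$ therefore form a basis, in which $(0,1,0)^T$ has coefficients of size at most $C/\alpha$. Lemma 1(i) gives, for every $e=(e_0,e_1,e_2)^T$,
$$|e_1|\le\frac C\alpha\sqrt{\frac\ell\rho}\,(e^T\mathcal Ie)^{1/2}.$$
Since $\sigma_1^2=\sup_{e\ne0}e_1^2/(e^T\mathcal Ie)$, we obtain $\sigma_1^2\le C\ell^2/\rho$. With (5), this proves (3).

**Step 2. The groups are hard to distinguish.** Draw a distribution uniformly from one group, and then draw $n$ records from it. We bound the total variation distance between the two resulting mixtures.

Call a record *reduced* after erasing its column whenever it is complete and lies in a rare row. By Section 4.2, the law of a reduced record depends only on the group. The two laws differ only on complete records in the rows $u_j$ and $r_k$. Their chi-square divergence, with group 1 as reference, is at most
$$C\varepsilon\Big(\zeta^2+\sum_{k<\ell}\frac{\theta^24^{-k}}{4^{-k}}\Big)\le C\varepsilon\zeta^2(1+\ell\alpha^2)\le\frac{Cc_1^2}n.$$
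For small $c_1$, Pinsker's inequality bounds the distance between the reduced samples by $0.1$.

The reduced sample is independent of the positions of the rare rows. Given that sample, list the distinct rare rows that occur in complete records, in order of appearance. Their positions are draws without replacement from an urn of size $N$, containing $N/2$ or $N/2-D$ copies of $b_\ell$. These draws and the reduced sample determine the observed data.

During the first $N/4$ draws, the conditional probability of $b_\ell$ in group 1 lies in $[1/3,2/3]$. Given the same history, it differs between the groups by at most $4D/(3N)$. The chain rule bounds the Kullback–Leibler divergence of these draws by
$$\frac N4\cdot\frac92\Big(\frac{4D}{3N}\Big)^2=\frac{2D^2}N.$$
Their total variation distance is thus at most $D/\sqrt N=0.1$.

The expected number of complete records in rare rows is $3n\varepsilon N\eta/\Xi\le N/110$. By Markov's inequality, more than $N/4$ draws are needed with probability below $0.04$. Coupling the reduced samples and the first $N/4$ draws shows that the mixtures are at distance at most $1/4$.

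**Step 3. Removal of ties and empty cells.** Move the numerical values of the rows and columns by at most $\kappa$ so that they become distinct, using the same values for all distributions. Mix each covariate law with the uniform law on all row–column pairs, giving the latter weight $\kappa$. Generate $Y$ from the logistic model with the original $\beta$.

In Step 1, keep $f_2,f_3$ as functions of $Y$ and the labels, and set $f_1=-Q(f_2+f_3)$. As $\kappa\to0$, the function $f_1$ tends to zero on the original cells. It remains bounded on the new cells, whose mass tends to zero. Hence $E(f_1^2)/\varepsilon\to0$, and the basis vectors and second moments in Step 1 converge to their original values. The mixtures in Step 2 also converge.

The family is finite and $n$ is fixed. For sufficiently small $\kappa$, therefore, (C2) and (3) hold with larger absolute constants, and the mixtures are at distance at most $1/3$. Let $\mathcal P_0$ be this family.

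The two values of $\beta_1$ differ by $\log(1+\zeta)\ge c/\sqrt{n\varepsilon}$. By Le Cam's testing argument (Tsybakov, 2009, Chapter 2), any estimator errs by at least half this amount with probability at least $(1-1/3)/2$ under one of the mixtures. The same holds under some member of that mixture, which proves (4). ∎

### Proof of Theorem 2

It suffices to consider an arbitrary sequence of distributions in the stated class. We first prove the following claim.

*If $g^\dagger$ is a deterministic sequence with $\|g^\dagger\|_\infty\le\varepsilon L$ and $J(g^\dagger)\succeq\varepsilon G$, and $\tau^2=a^TJ(g^\dagger)^{-1}a$, then*
$$\limsup P\{\sqrt n\,|a^T(\hat\beta-\beta)|>t\tau\}\le2\Phi(-t).\tag{8}$$

**Step 1. Preliminary bounds.** Put $\nu=\{\log\lambda/(n\varepsilon)\}^{1/2}$, and use the coordinates $\vartheta=(\beta,\pi_1/\varepsilon,\pi_2,\pi_3,\pi_4)$. Their number is bounded. In these coordinates, both sets of pattern frequencies have error $O_p(\nu)$.

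The average weighted score at $\beta$ is $O_p(\nu)$. With probability tending to one, the average weighted log-likelihood is strongly concave, with modulus at least $c$, on the unit ball around $\beta$. Hence $\tilde\beta-\beta=O_p(\nu)$.

Suppose $\|g\|_\infty\le\varepsilon L$. Then $g_1$ and its first two derivatives in $\vartheta$ are bounded by $CL$ on a fixed neighborhood of the true value. Thus $\|\Gamma\|\le C\varepsilon L$ and $\|\Omega\|\le C\varepsilon L^2$. Since $J\preceq\Gamma+\Gamma^T$,
$$\tau^2\ge c/(\varepsilon L).\tag{9}$$

**Step 2. The selected augmentation.** The entries of $F/\pi_1$ are bounded by $CL^2$. They are Lipschitz with constant $CL^2$ in $\vartheta$ and in $g/(\varepsilon L)$. The latter ranges over a cube of dimension at most $Cm$, which has a $1/\lambda$-net of size at most $(3\lambda)^{Cm}$ in the supremum norm.

At the true $\vartheta$, each entry of $\delta_1F/\pi_1$ has variance at most $C\varepsilon L^4$. The fraction of complete records is $O_p(\varepsilon)$. Bernstein's inequality on the net therefore gives
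$$\sup_{\|g\|_\infty\le\varepsilon L}\|\hat J(g)-J(g)\|=O_p\Big(\varepsilon L^2\frac{\log\lambda}{\sqrt\lambda}\Big)=o_p(\varepsilon).$$
With probability tending to one, $g^\dagger$ is feasible and $J(\hat g)\succeq c\varepsilon I_d$. The minimizing property then gives
$$a^TJ(\hat g)^{-1}a\le\{1+o_p(1)\}\tau^2.$$

From now on, condition on the first subsample and take $g=\hat g$. Since $\Gamma+\Gamma^T\succeq J$, we have $\|\Gamma^{-1}\|\le C/\varepsilon$. By (6), $\Omega$ is positive definite. Expanding $(\Gamma-\Omega)^T\Omega^{-1}(\Gamma-\Omega)\succeq0$ shows that $\Gamma^T\Omega^{-1}\Gamma\succeq J$. Therefore
$$a^T\Gamma^{-1}\Omega\Gamma^{-T}a\le\{1+o_p(1)\}\tau^2.\tag{10}$$

**Step 3. Expansion of the update.** Only the term $\delta_1g_1$ of $\psi$ depends on $\vartheta$. Identity (2) holds without requiring the $\pi_j$ to sum to one. Differentiating it gives
$$E\,\partial_\beta\psi=-\Gamma,\qquad E\,\partial_{\pi_j(y,v)}\psi=-E[g_j1\{Y=y,V=v\}].$$
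In the coordinates $\vartheta$, the first derivatives of $U$ differ from their means by $O_p(\varepsilon L\nu)$. Its second derivatives are $O_p(\varepsilon L)$. Taylor's theorem yields
$$U(\beta,\hat\pi)=U(\beta,\pi)-\sum_{y,v,j}P(y,v)E(g_j\mid y,v)\{\hat\pi_j(y,v)-\pi_j(y,v)\}+O_p(\varepsilon L\nu^2).$$

Replacing $P(y,v)$ by its frequency in the second subsample adds an error of the same order. The leading terms then form the average $\bar\psi^\circ$, over that subsample, of
$$\psi^\circ=\psi-\sum_j(\delta_j-\pi_j)P_4g_j.$$
The subtracted term equals $E(\psi\mid\delta,Y,V)-E(\psi\mid Y,V)$, which is an orthogonal projection of $\psi$. Thus $E\psi^\circ=0$ and $\operatorname{Var}(\psi^\circ)\preceq\Omega$. Also $\|\psi^\circ\|\le CL$ and $\bar\psi^\circ=O_p(\varepsilon L\nu)$.

Since $-\partial_\beta U(\tilde\beta,\hat\pi)=\Gamma+O_p(\varepsilon L\nu)$, a further expansion in $\beta$ gives
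$$\hat\beta-\beta=\Gamma^{-1}\bar\psi^\circ+O_p(L^2\nu^2).$$
By (9), the remainder divided by $\tau/\sqrt n$ is
$$O_p(L^{5/2}\lambda^{-1/2}\log\lambda)=o_p(1).$$
Each normalized summand $a^T\Gamma^{-1}\psi^\circ/(\sqrt n\,\tau)$ is bounded by $CL^{3/2}\lambda^{-1/2}\to0$. The second subsample has size $n\{1-o(1)\}$. By (10) and Lindeberg's theorem, applied along subsequences on which the conditional variance converges, (8) follows.

**Step 4. Choice of $g^\dagger$.** For (i), use Lemma 1(ii) with $k=\lfloor\log\lambda/11\rfloor$. Since $(\log6)/11<1/6$, we have $Ck6^k\le L$ eventually. Moreover, $\operatorname{arsinh}x\ge0.88x$ on $[0,1]$, so eventually
$$2k\operatorname{arsinh}\sqrt\varepsilon\ge\sqrt\varepsilon\log\lambda/7.$$
Hence $\tau\le\sigma_a/\tanh(\sqrt\varepsilon\log\lambda/7)$.

For (ii), the assumption gives $L\varepsilon^2\to\infty$. The function in Lemma 1(iii) is then eventually admissible, and it has $\tau=\sigma_a$. ∎

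### Proof of Corollary 1

Apply Theorem 1 with $\pi_2=\pi_3=\pi_4=(1-\varepsilon)/3\ge1/6$. It gives
$$R_n\ge c\max\{1,(\varepsilon\log^2\lambda)^{-1}\}.$$
For every fixed $t>z$, Theorem 2(i) eventually gives
$$R_n\le(t/z)^2\coth^2(\sqrt\varepsilon\log\lambda/7).$$
The assertions follow because $\coth^2x\le1+x^{-2}$. ∎
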